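# Unregularized gap functions for equilibrium problems with nonlinear constraints: convergence and worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando solve equilibrium problems with nonlinear convex constraints through regularized subproblems with linearized constraints. They prove convergence, with no rate, on a bounded region under Slater's condition and a concavity-type condition. We show that in this setting neither the regularization nor the penalty parameter is needed, provided the line search stops at a vanishing minimal step. For smooth data, the concavity-type condition can also be relaxed. Under the original condition, with Lipschitz derivatives and minimal steps of order $1/k$, the gap and the constraint violation of the $k$-th iterate are $O(1/\ln k)$ with a dimension-free constant. For the unregularized method this order is optimal among all step size and tie-breaking rules. With $n$ variables and $m$ nonlinear constraints, both quantities are also $O(k^{-1/(12n+6m+3)})$. In particular, we obtain rates for the Frank–Wolfe method on every Lipschitz monotone variational inequality over a compact convex set.

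**Keywords.** Equilibrium problems, gap function, constraint linearization, fictitious play, convergence rate.

## 1 Introduction

We study the *equilibrium problem*

$$\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge 0,\qquad \forall\, y\in C, \tag{EP}$$

where $C=\{y\in D: c_i(y)\le 0,\ i=1,\dots,m\}$ and $D\subset\mathbb R^n$. This format covers saddle point and Nash equilibrium problems, as well as variational inequalities, for which $f(x,y)=\langle F(x),y-x\rangle$.

Extending an approach of Taji and Fukushima [16], Bigi and Passacantando [2] replace $C$ at the current point $x$ by

$$P(x)=\{y\in D: g_i(x,y)\le0,\ i=1,\dots,m\},\qquad g_i(x,y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle .$$

They move towards the minimizer over $P(x)$ of $f(x,\cdot)$ plus a strictly convex regularizing term. Their main result [2, Theorem 3.2] states that the cluster points of their algorithm solve (EP) if

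$$f(x,y)+\langle\nabla_xf(x,y),y-x\rangle\ge0,\qquad\forall\,x,y\in D. \tag{1}$$

The proof needs every direction used to be a descent direction. This is enforced by tuning a regularization parameter and a penalty parameter, and no rate is obtained. The related methods in [3] are regularized and penalized too.

For variational inequalities with $m=0$, the unregularized iteration is the Frank–Wolfe method, or generalized fictitious play [9]. On matrix games it converges [14] at a polynomial rate [15], whose exponent deteriorates with the size of the game [7]. The gap is a Lyapunov function for its continuous-time counterpart [10, 11], and the theory of differential inclusions [1] turns such facts into asymptotic results. Along these lines, Hough [12] proved convergence for continuously differentiable monotone operators, settling a conjecture of Hammond [9]. Beyond matrix games, the rates known to us require regularization [5] or additional structure, such as a strongly convex feasible set (see [8, 12]).

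We prove convergence and rates for the unregularized iteration, with general bifunctions and linearized constraints. Section 2 introduces a parameter-free gap function and a descent condition weaker than (1). Section 3 proves two growth estimates, which replace the descent property of single steps.

Section 4 presents the method. Theorem 4.1 gives convergence for smooth data under the weaker condition. Theorem 4.2 gives the rates $O(1/\ln k)$ and $O(k^{-1/(12n+6m+3)})$ under a derivative-free form of (1), a Lipschitz assumption and minimal steps of order $1/k$. To our knowledge, both rates are new even for monotone variational inequalities on general convex sets with $m=0$.

Section 5 shows that the first rate is optimal for this iteration and that the exponent of the second has the correct order in $n$. These optimality statements concern the iteration, not the problem class: methods based on projections or quadratic subproblems solve monotone variational inequalities faster (see [4, 17, 19]).

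The following assumptions hold throughout.

- *The set $D$ is compact and convex. The functions $c_i$ are convex and differentiable, with gradients that are Lipschitz on $D$. The case $m=0$ is allowed.*
- *Some $\hat y\in D$ satisfies $c_i(\hat y)<0$ for all $i$.*
- *For each $x\in D$, $f(x,\cdot)$ is convex on $D$ and $f(x,x)=0$. Moreover,*
$$f(x,y)=\langle F(x),y\rangle+q(x)+f_0(x,y),$$
*where $F$ and $q$ are Lipschitz on $D$, and $f_0$ and $\nabla_xf_0$ are continuous on $D\times D$.*

The assumptions of [2] imply these, with $f_0=f$. Variational inequalities with a Lipschitz, possibly nondifferentiable, operator are included with $f_0=0$. Unless stated otherwise, vectors carry the Euclidean norm and matrices the Frobenius norm.

## 2 Gap functions

For $x\in D$ set

$$\varphi(x)=-\min_{y\in P(x)}f(x,y),\qquad \psi(x)=\max\{\varphi(x),c_1(x),\dots,c_m(x)\}.$$

Since $C\subseteq P(x)$, the inequality $\psi(x)\le\varepsilon$ implies $c_i(x)\le\varepsilon$ for all $i$ and $f(x,y)\ge-\varepsilon$ for all $y\in C$. With $g=(g_1,\dots,g_m)$, define

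$$\mathcal L(x,y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle,\qquad \Lambda(x)=\{\lambda\in\mathbb R^m_+:\ \mathcal L(x,y,\lambda)\ge-\varphi(x)\ \ \forall\, y\in D\}.$$

**Lemma 2.1.**

*a) The sets $\Lambda(x)$, $x\in D$, are nonempty and uniformly bounded.*

*b) The functions $\varphi$ and $\psi$ are Lipschitz on $D$.*

*c) The function $\psi$ is non-negative on $D$ and vanishes exactly at the solutions of (EP).*

**Proof.** a) Convexity gives $g_i(x,\hat y)\le c_i(\hat y)<0$, so Lagrange multipliers exist. Each of them satisfies $\sum_i\lambda_i|c_i(\hat y)|\le f(x,\hat y)+\varphi(x)\le2\max_{D\times D}|f|$.

b) Let $\lambda\in\Lambda(x)$ and let $y$ minimize $f(x',\cdot)$ over $P(x')$. Then $\varphi(x')-\varphi(x)\le\mathcal L(x,y,\lambda)-\mathcal L(x',y,\lambda)$. By a), the functions $\mathcal L(\cdot,y,\lambda)$ involved have a common Lipschitz constant.

c) If $x\notin C$, some $c_i(x)$ is positive. If $x\in C$, then $x\in P(x)$ and so $\varphi(x)\ge0$. We have already seen that the zeros of $\psi$ solve (EP).

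Conversely, let $x\in C$ and $\varphi(x)>0$. Moving a minimizer slightly towards $\hat y$ gives $y\in D$ with $f(x,y)<0$ and $g_i(x,y)<0$ for all $i$. For small $s>0$ the point $x+s(y-x)$ lies in $C$, and $f(x,\cdot)$ is negative there. Hence $x$ is not a solution. □

The minimizers need not give descent directions. For instance, take $m=0$, $D=[-1,1]^2$ and the monotone operator $F(x)=(x_2,-x_1)$, so that $\psi(x)=|x_1|+|x_2|$. At $x=(1/2,0)$ the point $y=(1,1)$ is a minimizer, yet $\psi$ increases along the whole segment from $x$ to $y$.

We use two conditions. The first is

$$f(x+s(y-x),y)\ge(1-s)f(x,y),\qquad\forall\,x,y\in D,\ s\in[0,1]. \tag{2}$$

It holds for every monotone variational inequality, and whenever $f(\cdot,y)$ is concave.

The second applies to *smooth data*, meaning $f\in C^1$ and $c_i\in C^2$ as in [2]. We say that the *descent condition* holds at $x$ if

$$\langle\nabla_xf(x,y),y-x\rangle+\sum_{i=1}^m\lambda_i\langle y-x,\nabla^2c_i(x)(y-x)\rangle>0 \tag{3}$$

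for every minimizer $y$ of $f(x,\cdot)$ over $P(x)$ and every $\lambda\in\Lambda(x)$. The left-hand side equals $\langle\nabla_x\mathcal L(x,y,\lambda),y-x\rangle$. Its non-negative curvature term appears in the proof of [2, Theorem 2.2], where it is discarded.

**Lemma 2.2.**

*a) If $f\in C^1$, then (1) implies (2).*

*b) If (2) holds, then $\mathcal L(x+s(y-x),y,\lambda)\ge\mathcal L(x,y,\lambda)-sf(x,y)$ for all $x,y\in D$, $\lambda\ge0$ and $s\in[0,1]$.*

*c) For smooth data, (1) implies the descent condition at every $x\in D$ with $\varphi(x)>0$. Strict $\nabla$-monotonicity, namely $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle>0$ for distinct $x,y\in D$, implies it at every $x\in C$ with $\varphi(x)>0$.*

**Proof.** Write $x_s=x+s(y-x)$.

a) By (1) at $(x_s,y)$, the function $f(x_s,y)/(1-s)$ has a non-negative derivative on $[0,1)$.

b) Convexity of $c_i$ gives
$$g_i(x_s,y)=c_i(x_s)+(1-s)\langle\nabla c_i(x_s),y-x\rangle\ge c_i(x)+\langle\nabla c_i(x),y-x\rangle=g_i(x,y).$$
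Multiply by $\lambda_i$, sum over $i$ and add (2).

c) Let $y$ be a minimizer. Under (1), the first term of (3) is at least $\varphi(x)$. If $x\in C$ and $\varphi(x)>0$, then $y\ne x$, and optimality gives $\langle\nabla_yf(x,y),y-x\rangle\le0$. Strict $\nabla$-monotonicity then makes the first term of (3) positive. □

Curvature of the constraints can compensate for a lack of monotonicity.

**Example 2.1.** Consider the variational inequality with $D=[-1,6]\times[-1,1]$, $c_1(x)=\|x\|^2-1$ and $F(x)=(-1,-3x_2/4)$. Let $x\in C$ with $\varphi(x)>0$. The left-hand side of (3) is
$$\varphi(x)-\tfrac34(y_2-x_2)^2+2\lambda\|y-x\|^2,$$
and $y$ minimizes $\mathcal L(x,\cdot,\lambda)$ over $D$. If $y_1<6$, then $2\lambda x_1\ge1$ and so $2\lambda\ge1$. If $y_1=6$, then $\varphi(x)\ge7/2>\frac34(y_2-x_2)^2$. In both cases (3) holds.

However, $f$ is not quasimonotone, since $f(x,-x)=f(-x,x)>0$ for $x=(0,1)$. There is no Minty solution either: the only solution is $x^*=(1,0)$, and $f(x,x^*)>0$ for $x=(4/5,3/5)$.

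## 3 Growth estimates

This section bounds the growth of a sequence tied to approximate saddle points of slowly varying biaffine functions. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

We start with an integral estimate, proved by the paraproduct technique of Coifman and Meyer [6]. Fix $0<\sigma<h$ and write $A_ru(\tau)=r^{-1}\int_{\tau-r}^\tau u$. For vector-valued functions $v,u$ and a matrix-valued function $W$ on $\mathbb R$, set

$$T(v,W,u)=\int_\sigma^h\int_{\mathbb R}\big\langle v(\tau-r),\,A_rW(\tau)\,[u(\tau)-A_ru(\tau)]\big\rangle\,d\tau\,\frac{dr}r .$$

**Lemma 3.1.** *If $v,W,u$ have $L^\infty$ norms at most $M_\infty$ and $L^2$ norms at most $M_2$, then $|T(v,W,u)|\lesssim M_\infty M_2^2$.*

**Proof.** Take a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $S_l$ be the Fourier multiplier $\chi(2^{-l}\xi)$. These operators are uniformly bounded on $L^\infty$. On $L^2$ they tend strongly to the identity as $l\to+\infty$ and to zero as $l\to-\infty$. By Hölder's inequality we may pass to these limits in $T$, so

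$$T(v,W,u)=\sum_{l\in\mathbb Z}\big[T(S_lv,S_lW,S_lu)-T(S_{l-1}v,S_{l-1}W,S_{l-1}u)\big].$$

Each difference is a sum of three terms in which one argument carries $S_l-S_{l-1}$ and the other two carry $S_l$ or $S_{l-1}$. Split each of the latter two operators into $S_{l-4}$ and a remainder. The term with two factors $S_{l-4}$ vanishes, because its three frequencies cannot sum to zero.

Nine terms remain for each $l$. In each of them, two arguments have spectrum in $\Omega_l=\{2^{l-4}\le|\xi|\le2^{l+1}\}$ and the third has spectrum in $\{|\xi|\le2^{l+1}\}$. Measure the first two in $L^2$ and the third in $L^\infty$, and let $\Pi$ be the product of the three norms. Calling the arguments $v,W,u$ again, we claim that the term is $\lesssim\Pi$ in absolute value.

For $r\le2^{-l}$, Bernstein's inequality gives $\|u-A_ru\|\le r\|u'\|\lesssim2^lr\|u\|$ in either norm. This range therefore contributes $\lesssim\Pi$.

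Now consider $r\ge2^{-l}$. If $W$ is measured in $L^2$, it has a primitive of $L^2$ norm $\lesssim2^{-l}\|W\|_2$. Hence $\|A_rW\|_2\lesssim(2^lr)^{-1}\|W\|_2$, which suffices.

Otherwise $v$ and $u$ are measured in $L^2$, and $v=V'$ with $\|V\|_2\lesssim2^{-l}\|v\|_2$. Put $Q_r=r^{-1}A_rW\,(u-A_ru)$. The identity $\partial_rA_ru(\tau)=[u(\tau-r)-A_ru(\tau)]/r$ and its analogue for $W$ give
$$\|Q_r\|_2+r\|\partial_rQ_r\|_2\lesssim r^{-1}\|W\|_\infty\|u\|_2 .$$
Since $v(\tau-r)=-\partial_rV(\tau-r)$, integration by parts in $r$ proves the claim.

Each frequency belongs to at most six sets $\Omega_l$. Summing over $l$ with the Cauchy–Schwarz inequality and Plancherel's theorem completes the proof. □

Next, fix an integer $N\ge2$ and put $\rho=N^{-2}$. For $k=a,\dots,b$ consider increasing times $\tau_k$ with $\tau_b-\tau_a\le h$, numbers $G_k$, points $u_k$ and $v_k$ in the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, and $(d_2+1)\times(d_1+1)$ matrices $Z_k$. Set $d=d_1+d_2$, $t_k=\tau_{k+1}-\tau_k$ and

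$$B_{ij}(u,v)=\langle(1,v),(Z_j-Z_i)(1,u)\rangle,\qquad \bar u_{ij}=\frac1{\tau_j-\tau_i}\sum_{k=i}^{j-1}t_ku_k .$$

Suppose that, for all admissible indices,

$$\|Z_j-Z_i\|\le|\tau_j-\tau_i|,\qquad|G_j-G_i|\le|\tau_j-\tau_i|,\qquad G_{k+1}-G_k\le\sigma, \tag{4}$$

$$B_{ij}(u_k,v_l)\ge-\sigma-|\tau_k-\tau_i|-|\tau_l-\tau_j|-\rho|\tau_j-\tau_i|, \tag{5}$$

$$G_j-G_i\le B_{ij}(\bar u_{ij},v_i)\qquad(i<j). \tag{6}$$

Part b) of the next lemma is modelled on Robinson's induction [14], with a volume in place of the number of strategies in use.

**Lemma 3.2.** *Under (4)–(6), the inequality $G_b-G_a\le\kappa h/N$ holds*

*a) with an absolute constant $\kappa\ge1$, if $\sigma=he^{-N}$;*

*b) with $\kappa=4000\,d^7$, if $\sigma=h(4N)^{-6d-1}$.*

**Proof.** a) Interpolate $G$ and $Z$ linearly, and extend them continuously by constants outside $[\tau_a,\tau_b]$. Put $u(\tau)=(1,u_k)$ and $v(\tau)=(1,v_k)$ on the $k$-th step $[\tau_k,\tau_{k+1})$, and $u=v=0$ elsewhere. Define

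$$E(\tau,r)=G(\tau)-G(\tau-r)+\big\langle v(\tau-r),[Z(\tau)-Z(\tau-r)]\,[u(\tau)-A_ru(\tau)]\big\rangle .$$

Always $|E|\le5r$, and $E=0$ if $[\tau-r,\tau]$ misses $[\tau_a,\tau_b]$. If $\tau-r$ and $\tau$ lie in the same step, the inner product vanishes and $E\le\sigma$.

Suppose they lie in steps $i<j$. By (6), and by (5) applied to $B_{ji}=-B_{ij}$,
$$E(\tau_j,\tau_j-\tau_i)\le B_{ij}(u_j,v_i)\le\sigma+\rho(\tau_j-\tau_i).$$
Passing from $(\tau_i,\tau_j)$ to $(\tau-r,\tau)$ changes the increments of $G$ and $Z$ by at most $t_i+t_j$. It changes the average of $u$ by at most $2\sqrt2(t_i+t_j)/r$. Hence
$$E(\tau,r)\le\sigma+\rho r+10\min\{r,t_i+t_j\}.$$

For fixed $r$, the set of $\tau$ for which exactly one of $\tau-r,\tau$ lies in step $k$ has measure at most $2\min\{r,t_k\}$. The set for which $[\tau-r,\tau]$ contains $\tau_a$ or $\tau_b$ has measure at most $2r$. Thus
$$\int_{\mathbb R}E(\tau,r)\,d\tau\le(\sigma+\rho r)h+20\sum_k\min\{r,t_k\}^2+10r^2 .$$

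Divide by $r^2$ and integrate over $[\sigma,h]$. Since $\int[G(\tau)-G(\tau-r)]\,d\tau=r(G_b-G_a)$ and $\ln(h/\sigma)=N$, we get
$$N(G_b-G_a)+T(v,Z',u)\le52h .$$
Lemma 3.1 gives $|T(v,Z',u)|\lesssim h$, and a) follows.

b) We need two facts about a convex body $K$ of dimension at most $d$ and an affine function $A$. Call *core* of $K$ its image under the homothety of ratio $1-1/(2d)$ centred at its centroid.

(i) *If $A\ge0$ on $K$, then $\max_KA\le4d^2A(z)$ for every $z$ in the core.* Indeed, the value of $A$ at the centroid is at least $\max_KA/(d+1)$ by the classical Minkowski–Radon inequality, and $A(z)$ is at least $1/(2d)$ times that value.

(ii) *If $K'\subseteq K$ is a convex body,* then $\max_K|A|\le2d\,\frac{\operatorname{vol}K}{\operatorname{vol}K'}\max_{K'}|A|$. Indeed, let $A$ be nonconstant, let $S$ be the largest area of a section of $K$ by a level hyperplane of $A$, and let $w,w'$ be the widths of $K,K'$ along $\nabla A$. Then $\operatorname{vol}K\ge Sw/d$ and $\operatorname{vol}K'\le Sw'$. So the interval $A(K)\supseteq A(K')$ is at most $d\operatorname{vol}K/\operatorname{vol}K'$ times as long as $A(K')$, which gives the bound.

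Put $c=256d^6$. If $N<c$, the lemma follows from (4), so assume $N\ge c$. Set $\gamma=5c/N$ and $M=24N^3$.

For an interval of indices $I=[i,j]$, call $\tau_j-\tau_i$ its length and set
$$X_s(I)=G_j-G_i-s(\tau_j-\tau_i).$$
Let $U(I)$ and $V(I)$ be the closed $\rho$-neighbourhoods of the convex hulls of $\{u_k\}_{k\in I}$ and $\{v_k\}_{k\in I}$. Put $\operatorname{vol}(I)=\operatorname{vol}U(I)\operatorname{vol}V(I)$, omitting the second factor if $d_2=0$.

*Claim. If $s\ge\gamma$ and $X_{s+\gamma}(I)\ge2M\sigma$, then some interval $J\subseteq I$ satisfies*
$$X_s(J)\ge\frac{X_{s+\gamma}(I)}{2M},\qquad\operatorname{vol}(J)\le\frac{\operatorname{vol}(I)}{2N}.$$

Let $\zeta=X_s(I)/M$. Then $\zeta\ge2\sigma$, and $I$ has length at most $M\zeta/\gamma$. For $\nu=0,\dots,M$, let $k_\nu$ be the first index of $I$ at which $G_k-s\tau_k$ exceeds its initial value by at least $\nu\zeta$. By (4), the overshoot is at most $\sigma$. Each of the $M$ blocks $[k_{\nu-1},k_\nu]$ therefore has $X_s\ge\zeta/2$, which gives the first required inequality.

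At least $M/2$ blocks have length at most $2\zeta/\gamma$. Keeping every $3N^2$-th of them, we select $4N$ blocks. Let $J,J'$ be two selected blocks, with right endpoints $i<j$, and put
$$\delta=\sigma+4\zeta/\gamma+5\rho(\tau_j-\tau_i).$$
From (6), $N\ge c$ and $\sigma\le\zeta/2$ we obtain

$$\max_{U(I)\times V(I)}|B_{ij}|\ \ge\ G_j-G_i\ \ge\ 3N^2\zeta-\sigma+\gamma(\tau_j-\tau_i)\ \ge\ cN\delta. \tag{7}$$

Moving both arguments by at most $\rho$ changes $B_{ij}(u_k,v_l)$ by at most $4\rho(\tau_j-\tau_i)$. As $B_{ij}=-B_{ji}$ is biaffine, (5) yields

$$B_{ij}\ge-\delta\ \text{ on } U(J)\times V(J'),\qquad B_{ij}\le\delta\ \text{ on } U(J')\times V(J). \tag{8}$$

Associate with each selected block $J$ the product of the cores of $U(J)$ and $V(J)$. It lies in $U(I)\times V(I)$ and has volume at least $\operatorname{vol}(J)/2$. If these $4N$ products are pairwise disjoint, the claim follows.

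Otherwise the products of two blocks $J,J'$ share a point, at which $|B_{ij}|\le\delta$ by (8). Apply (i) in each variable to $\delta+B_{ij}$ on the first set in (8), and to $\delta-B_{ij}$ on the second. This gives $|B_{ij}|\le32d^4\delta$ on both sets. Applying (ii) in each variable and using (7), we get
$$\max\{\operatorname{vol}U(J)\operatorname{vol}V(J'),\ \operatorname{vol}U(J')\operatorname{vol}V(J)\}\le\frac{128d^6}{cN}\operatorname{vol}(I)=\frac{\operatorname{vol}(I)}{2N}.$$
The product of the two entries of this maximum is $\operatorname{vol}(J)\operatorname{vol}(J')$. Hence $J$ or $J'$ satisfies the claim.

Suppose $X_{(2d+1)\gamma}([a,b])\ge(2M)^{2d}\sigma$. Then the claim applies $2d$ times and reduces the volume by a factor of at least $(4N^2)^d$. This is impossible: each set $U(I)$ or $V(I)$ contains a ball of radius $\rho$ and lies in a ball of radius $2$, so any two volumes have ratio at most $(2N^2)^d$. Therefore
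$$G_b-G_a\le(2d+1)\gamma h+(4N)^{6d}\sigma\le4000\,d^7h/N. \qquad\square$$

## 4 Solution method

The method may take a long step whenever this decreases $\psi$ sufficiently. Otherwise it takes a prescribed short step, even if $\psi$ increases.

**Algorithm**

(0) Choose $\theta\in(0,1/2]$ and $x^1\in D$. Choose minimal steps $s_k\in(0,1]$ with $s_k\to0$ and $\sum_ks_k=\infty$, and tolerances $e_k\ge0$ with $e_k\to0$. Set $k=1$.

(1) Find $y^k\in P(x^k)$ such that $f(x^k,y^k)\le-\varphi(x^k)+e_k$.

(2) Take either $t_k=s_k$, or any $t_k\in[s_k,1]$ such that
$$\psi(x^k+t_k(y^k-x^k))\le(1-\theta t_k)\,\psi(x^k).$$

(3) Set $x^{k+1}=x^k+t_k(y^k-x^k)$, increase $k$ by one and return to Step 1.

Step 2 allows Armijo backtracking stopped at $s_k$. It also allows $t_k=s_k$ throughout, which needs one subproblem per iteration and no derivative of $f$. For a variational inequality with polyhedral $D$, that subproblem is a linear program. The regularized minimizers of [2] are admissible in Step 1 for any regularization parameters $\alpha_k\to0$, with $e_k=O(\alpha_k)$.

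For the analysis, translate and rescale the variables so that $0\in D$ and $\operatorname{diam}D\le1$. This does not affect the method. Let $R\ge1$ bound $\|\lambda\|_1$ for all multipliers and $\|(y,\nabla_xf_0(x,y))\|$ for all $x,y\in D$. Define the matrix $Z(x)$ through the identity

$$\langle(1,\lambda/R),Z(x)(1,y/R,w/R)\rangle=\langle F(x),y\rangle+q(x)+\langle w,x\rangle+\langle\lambda,g(x,y)\rangle+\varphi(x)$$

in the variables $y,w\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, and put $d=2n+m$. If $\nabla_xf_0\equiv0$, omit $w$ and put $d=n+m$.

Let $L\ge1$ be an upper bound for $\psi$ on $D$ and a common Lipschitz constant on $D$ for
$$Z,\quad\varphi,\quad c_i,\quad\nabla c_i,\quad f(\cdot,y),\quad g_i(\cdot,y),\quad\mathcal L(\cdot,y,\lambda)\qquad(y\in D,\ \|\lambda\|_1\le R).$$
It can be chosen in terms of $R$ and the Lipschitz constants and bounds of $F$, $q$, $(c_1,\dots,c_m)$ and its Jacobian, with no further dependence on $n$ or $m$. The modulus
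$$\omega(t)=\max\{\|\nabla_xf_0(x,y)-\nabla_xf_0(x',y)\|:\ x,x',y\in D,\ \|x-x'\|\le t\}$$
is subadditive and tends to zero with $t$.

Call $(N,h,\sigma,\kappa)$ *admissible* if $N\ge2$ is an integer, $0<h\le N^{-2}$, $\omega(h)\le N^{-2}$, and $(\sigma,\kappa)$ is one of the two pairs in Lemma 3.2. In particular, $\sigma\le h/N$. The algorithm uses none of these quantities.

Write $\tau_k=t_1+\dots+t_{k-1}$ and $\psi_k=\psi(x^k)$, and fix $\lambda^k\in\Lambda(x^k)$. Then $\|x^j-x^i\|\le|\tau_j-\tau_i|$, and either choice in Step 2 gives

$$\psi_{k+1}\le(1-\theta t_k)\psi_k+2Ls_k. \tag{9}$$

The error in (9) may be as large as the step, so (9) alone does not imply convergence. The next lemma shows that these errors do not accumulate.

**Lemma 4.1.** *Let $(N,h,\sigma,\kappa)$ be admissible. Suppose that $s_k,e_k\le\sigma$ for $k\ge a$, that $0\le\tau_b-\tau_a\le h$, and that $0\le\eta\le2\theta\psi_a$. Assume that*

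$$\mathcal L(x^i+\beta(y-x^i),y,\lambda^i)\ge\mathcal L(x^i,y,\lambda^i)+\beta\eta \tag{10}$$

*for all $\beta\in[0,h]$, all $y\in\operatorname{conv}\{y^a,\dots,y^b\}$ and all $i\in[a,b]$ with $\varphi(x^i)=\psi_i$. Then*
$$\psi_b\le\psi_a-\frac\eta2(\tau_b-\tau_a)+\frac{14\kappa Lh}N .$$

**Proof.** Put $H_k=\psi_k+(\eta/2-7L/N)\tau_k$. Since $\psi_k\ge\psi_a-Lh$ on $[a,b]$, inequality (9) gives $H_{k+1}-H_k\le2L\sigma$ there. Moreover, $|H_j-H_i|\le5L|\tau_j-\tau_i|$. It suffices to prove

$$H_b-H_a\le2L\sigma+5\kappa Lh/N. \tag{11}$$

For $i\in[a,b]$ and $y\in\operatorname{conv}\{y^a,\dots,y^b\}$, convexity and the Lipschitz bounds alone give

$$g_l(x^i,y)\le Lh\quad(l=1,\dots,m),\qquad f(x^i,y)\le-\varphi(x^i)+3Lh. \tag{12}$$

For $a\le i<j\le b$ write $\Delta=\tau_j-\tau_i$. Unrolling Step 3 gives $x^j=x^i+\beta(\bar y-x^i)$, where
$$\beta=1-\prod_{k=i}^{j-1}(1-t_k),\qquad\bar y=\sum_{k=i}^{j-1}\pi_ky^k,\qquad\pi_k=\frac{t_k}\beta\prod_{l=k+1}^{j-1}(1-t_l).$$
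Here $\Delta/2\le\beta\le\Delta$ and $\sum\pi_k=1$. Also $\pi_k\ge(1-h)t_k/\Delta$, so that $\sum|\pi_k-t_k/\Delta|\le2h$.

Suppose first that $\psi_j=c_l(x^j)$ for some $l$ and some $j\in(a,b]$. Taking $i=a$ and using (12), we get
$$\psi_j\le(1-\beta)c_l(x^a)+\beta g_l(x^a,\bar y)+L\beta^2\le\psi_a-\eta\Delta/2+2Lh\Delta .$$
Hence $H_j\le H_a$. This proves (11) if $\varphi(x^b)\ne\psi_b$.

Otherwise let $[a',b]$ be the longest final part of $[a,b]$ on which $\varphi(x^k)=\psi_k$. The preceding estimate and the bound on single increments give $H_{a'}\le H_a+2L\sigma$. We obtain (11) by applying Lemma 3.2 on $[a',b]$ to
$$G_k=\frac{H_k}{5L},\qquad Z_k=\frac{Z(x^k)}{5L},\qquad u_k=\frac{(y^k,\nabla_xf_0(x^a,y^k))}R,\qquad v_k=\frac{\lambda^k}R .$$
Condition (4) is already established, so it remains to check (5) and (6).

Put $\mathcal A_i(y,\lambda)=\mathcal L(x^i,y,\lambda)+\varphi(x^i)$. By the mean value theorem for $f_0$,

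$$\big|5L\,B_{ij}(u_k,v_l)-\mathcal A_j(y^k,\lambda^l)+\mathcal A_i(y^k,\lambda^l)\big|\le N^{-2}|\tau_j-\tau_i|. \tag{13}$$

We have $\mathcal A_l(y,\lambda^l)\ge0$ for all $y\in D$, and $\mathcal A_k(y^k,\lambda)\le\sigma$ for all $\lambda\ge0$. Therefore

$$\mathcal A_j(y^k,\lambda^l)\ge-2L|\tau_l-\tau_j|,\qquad\mathcal A_i(y^k,\lambda^l)\le\sigma+2L|\tau_k-\tau_i|. \tag{14}$$

Together with (13), this proves (5).

To prove (6), fix $i<j$ in $[a',b]$. With $z_s=x^i+s(\bar y-x^i)$, consider
$$\chi(s)=\sum_k\pi_kf_0(z_s,y^k)-f_0(z_s,\bar y),\qquad s\in[0,Nh].$$
Convexity gives $\chi\ge0$. Terms that are affine in $y$ cancel, so $f_0$ may be replaced here by $\mathcal L(\cdot,\cdot,\lambda^i)+\varphi$. In particular, (14) and $\mathcal A_i(\bar y,\lambda^i)\ge0$ give $\chi(0)\le3Lh$.

By the mean value theorem, $\chi'\ge-3L/N$ at some point of $[0,Nh]$. The oscillation of $\chi'$ on this interval is at most $2\omega(Nh)\le2/N$. Thus $\chi'\ge-5L/N$ on the whole interval. Using (10), we get

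$$\begin{aligned}\sum_k\pi_k\big[\mathcal A_j(y^k,\lambda^i)-\mathcal A_i(y^k,\lambda^i)\big]&=\mathcal A_j(\bar y,\lambda^i)-\mathcal A_i(\bar y,\lambda^i)+\chi(\beta)-\chi(0)\\&\ge\psi_j-\psi_i+(\eta/2-5L/N)\Delta .\end{aligned}$$

By (13) and the estimate on the weights, the left-hand side differs from $5L\,B_{ij}(\bar u_{ij},v_i)$ by at most $(N^{-2}+3Lh)\Delta\le2L\Delta/N$. This proves (6). □

To apply the lemma, we divide the iterations after a given index into consecutive *groups*. The group starting at $a$ is $[a,b]$, where $b$ is the last index with $\tau_b-\tau_a\le h$. The next group starts at $b+1$, and $\tau_{b+1}-\tau_a>h$. Each group is finite because $\sum t_k=\infty$. If $s_k\le\sigma$ for $k\ge a$, then (9) and the Lipschitz continuity of $\psi$ give

$$\psi_k\le\psi_a+2Lh\qquad(a\le k\le b+1). \tag{15}$$

**Theorem 4.1.** *Let the data be smooth, and suppose one of the following holds:*

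*a) the descent condition holds at every $x\in D$ with $\varphi(x)>0$;*

*b) $t_k\to0$, and the descent condition holds at every $x\in C$ with $\varphi(x)>0$.*

*Then $\psi(x^k)\to0$, and every cluster point of $\{x^k\}$ solves (EP).*

**Proof.** Put $X=D$ in case a) and $X=C$ in case b). In the latter case, the inequality $c_l(x^{k+1})\le(1-t_k)c_l(x^k)+Lt_k^2$ and $\sum t_k=\infty$ give $\limsup_kc_l(x^k)\le0$. So $\operatorname{dist}(x^k,X)\to0$ in both cases.

Fix $\varepsilon>0$. There exist $\eta\in(0,\theta\varepsilon]$ and $\delta\in(0,\varepsilon/2]$ such that
$$\langle\nabla_x\mathcal L(x',y,\lambda),y-x\rangle\ge\eta$$
whenever $x,x',y\in D$, $\lambda\in\Lambda(x)$, $\varphi(x)\ge\varepsilon/2$, and the quantities
$$\operatorname{dist}(x,X),\qquad\|x'-x\|,\qquad g_l(x,y)\ \ (l=1,\dots,m),\qquad f(x,y)+\varphi(x)$$
are all at most $\delta$. Otherwise, letting $\eta,\delta\to0$ and using the compactness of the graph of $\Lambda$, we would contradict (3) at a point of $X$ where $\varphi>0$.

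Choose admissible parameters with $3Lh\le\delta$ and $16\kappa L/N\le\eta/4$. Consider groups starting so late that $s_k,e_k\le\sigma$ and $\operatorname{dist}(x^k,X)\le\delta$ from then on.

If $\psi_a\ge\varepsilon$, then $\psi_i\ge\varepsilon/2$ throughout the group. By (12) and the choice of $\eta$ and $\delta$, condition (10) holds. Lemma 4.1 and (9) give
$$\psi_{b+1}\le\psi_a-\frac\eta2(\tau_{b+1}-\tau_a)+\frac{16\kappa Lh}N\le\psi_a-\frac{\eta h}4 .$$

Hence some group starts with $\psi_a<\varepsilon$. By this decrease and (15), all later groups start below $3\varepsilon/2$, and all later iterates satisfy $\psi_k<2\varepsilon$. Thus $\psi_k\to0$, and Lemma 2.1 gives the statement about cluster points. □

By Lemma 2.2, case a) covers every problem treated in [2, Theorem 3.2]. Case b) also covers strictly $\nabla$-monotone problems and Example 2.1. Under (2), the convergence can be quantified and the data need not be smooth.

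**Theorem 4.2.** *Suppose that $f$ satisfies (2).*

*a) If $(N,h,\sigma,\kappa)$ is admissible and $s_l,e_l\le\sigma$ for all $l\ge j$, then*
$$\psi(x^k)\le e^{-\theta(\tau_k-\tau_j)}\psi(x^j)+\frac{35\kappa L}{\theta N}\qquad(k\ge j).$$
*In particular, $\psi(x^k)\to0$ and every cluster point of $\{x^k\}$ solves (EP).*

*b) Suppose in addition that $\omega(t)\le L_0t$ for all $t\ge0$, that $s_k=1/(1+2\theta k)$, and that $e_k\le s_k$. Then*
$$\psi(x^k)\le\min\Big\{\frac{K_1}{\ln k},\ K_2\,k^{-1/(6d+3)}\Big\}\qquad(k\ge2),$$
*where $K_1$ depends only on $L,L_0,\theta$, and $K_2$ depends also on $d$. Here $d=2n+m$ in general, and $d=n+m$ for variational inequalities.*

**Proof.** a) Form groups starting from $j$. Suppose $\psi_a\ge4Lh$. Lemma 2.2 b) and (12) show that (10) holds with $\eta=2\theta(\psi_a-4Lh)$. Lemma 4.1 gives
$$\psi_b\le(1-\theta(\tau_b-\tau_a))\psi_a+15\kappa Lh/N,$$
and then (9) gives
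$$\psi_{b+1}\le e^{-\theta(\tau_{b+1}-\tau_a)}\psi_a+17\kappa Lh/N .$$
If instead $\psi_a<4Lh$, then $\psi_{b+1}\le6Lh$ by (15).

Since $\tau_{b+1}-\tau_a>h$ and $1-e^{-\theta h}\ge\theta h/2$, induction shows that the first index of every group satisfies
$$\psi_a\le e^{-\theta(\tau_a-\tau_j)}\psi_j+\frac{34\kappa L}{\theta N}.$$
Replacing $a$ by another index of the same group changes each side by at most $Lh$, which proves the estimate. Convergence follows by letting first $k$ and then $N$ tend to infinity.

b) Take $h=N^{-2}/\max\{1,L_0\}$. Since $t_l\ge s_l$, comparison with an integral gives $e^{-\theta(\tau_k-\tau_j)}\le(s_k/s_j)^{1/2}$. As $\psi\le L$, it suffices to consider large $k$.

For the first bound, choose $j=\lceil\sqrt k\rceil$, $N=\lfloor(\ln k)/4\rfloor$ and $\sigma=he^{-N}$. Then $N\ge2$ and $s_j\le\sigma$ beyond a threshold depending only on $L_0$ and $\theta$. The constant $\kappa$ is absolute and $(s_k/s_j)^{1/2}=O(k^{-1/4})$, so a) gives the bound.

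For the second bound, put $p=6d+3$ and $j=\lfloor k/2\rfloor$. Take the largest $N$ for which $\sigma=h(4N)^{-6d-1}\ge s_j$. This $N$ has order $k^{1/p}$. By a), the numbers $w_k=k^{1/p}\psi_k$ satisfy
$$w_k\le(s_k/s_j)^{1/2}(k/j)^{1/p}\,w_j+K,$$
where $K$ depends only on $L,L_0,\theta,d$. The coefficient of $w_j$ tends to $2^{1/p-1/2}<1$, so $\{w_k\}$ is bounded in terms of the same quantities. □

Take $m=0$, $f_0=0$, $e_k=0$, $\theta=1/2$ and $t_k=1/(k+1)$. The algorithm is then generalized fictitious play for a variational inequality. For every Lipschitz monotone operator on a compact convex set, its gap is $O(1/\ln k)$ with a dimension-free constant, and also $O(k^{-1/(6n+3)})$.

If $F$ is moreover strongly monotone with modulus $\mu$, then $\mu\|x^k-x^*\|^2\le\langle F(x^k),x^k-x^*\rangle\le\psi_k$. Hence $\|x^k-x^*\|=O(k^{-1/(12n+6)})$, a quantitative form of Hammond's conjecture. For matrix games, the exponent in [15] is better than ours by a constant factor.

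## 5 Worst-case instances

No line search can improve the dimension-free rate. Our instance is a variant of the game in which the larger number wins, which is used for lower bounds in [18]. Its Euclidean embedding reflects the logarithmic growth of triangular truncation [13].

**Theorem 5.1.** *For every $k\ge1$ there are a polytope $D$ in the unit ball of $\mathbb R^{4k}$, a skew-symmetric linear isometry $F$ and a point $x^1\in D$ with the following property. Let $m=0$ and $f(x,y)=\langle F(x),y-x\rangle$. If $x^{j+1}=x^j+t_j(y^j-x^j)$ for arbitrary $t_j\in[0,1]$ and arbitrary minimizers $y^j$ of $f(x^j,\cdot)$ over $D$, then*
$$\psi(x^j)\ge\frac{\pi}{4(1+\ln(2k))},\qquad j=1,\dots,k .$$

**Proof.** Put $M=4k+1$ and $a_\nu=(2/M)\cot(\pi\nu/M)$ for $\nu=1,\dots,2k$. Since $0<a_\nu\le2/(\pi\nu)$, the sum $S=\sum a_\nu$ is at most $(2/\pi)(1+\ln(2k))$. Eisenstein's finite Fourier expansion of the sawtooth function reads
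$$\sum_{\nu=1}^{2k}a_\nu\sin\frac{2\pi\nu r}M=1-\frac{2r}M,\qquad r=1,\dots,M-1 .$$

Identify $\mathbb R^{4k}$ with $\mathbb C^{2k}$, let $F(x)=-\mathrm ix$, and define the unit vectors
$$p^l=\Big(\sqrt{a_\nu/S}\;e^{2\pi\mathrm i\nu l/M}\Big)_{\nu=1}^{2k},\qquad l=1,\dots,k+1 .$$
Let $D$ be their convex hull and $x^1=p^1$.

Suppose that $x^j=\sum_{r\le j}w_rp^r$ is a convex combination, with $j\le k$. Since $\langle F(x^j),x^j\rangle=0$, for $l>j$ we have
$$-f(x^j,p^l)=\frac1S\sum_{r\le j}w_r\Big(1-\frac{2(l-r)}M\Big)\ge\frac1{2S}.$$
This gives the stated bound on $\psi(x^j)$.

The same expression is strictly decreasing in $l>j$, so no $p^l$ with $l>j+1$ is a minimizer. Every minimizer, and hence $x^{j+1}$, lies in $\operatorname{conv}\{p^1,\dots,p^{j+1}\}$. Induction on $j$ completes the proof. □

These instances satisfy (1), with $L_0=0$ and with $L$ independent of $k$. Theorems 4.2 and 5.1 therefore show that the dimension-free worst-case gap after $k$ unregularized iterations has exact order $1/\ln k$.

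In fixed dimension we rely on Daskalakis and Pan [7]. They prove that, for every $r\ge2$, ties in fictitious play for the $r\times r$ identity game can be broken so that the duality gap is at least a positive multiple of $k^{-1/r}$ for infinitely many $k$. Such a sequence is a run of our algorithm with $n=2r$, $m=0$ and $t_k=1/(k+1)$, and $\psi$ is the duality gap.

Thus, for even $n\ge4$ and $m=0$, the best exponent valid for all Lipschitz monotone variational inequalities and all runs covered by Theorem 4.2 b) lies between $1/(6n+3)$ and $2/n$. We do not determine its exact value, nor whether it must depend on $m$.
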